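# A Short Proof of the Sewell–Trotter Theorem on Stable Sets and Even Subdivisions of $K_4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sewell and Trotter proved that if a graph has no isolated nodes and contains no even subdivision of $K_4$, then its stability number equals the minimum cost of a cover of its nodes by edges and odd cycles, and all rank facets of its stable set polytope come from edges and chordless odd cycles. We give a short, self-contained proof. Two optimal covers of node-deleted subgraphs, chosen with the smallest possible union, supply all but one path of an even subdivision of $K_4$. An exchange between two stable sets supplies the last path. The theorem on $\alpha$-critical graphs on which Sewell and Trotter relied is obtained as a corollary.

---

Any cover of the nodes of a graph by edges and odd cycles bounds the size of a stable set, since a stable set has at most one node on an edge and at most $k$ nodes on a cycle of length $2k+1$. For bipartite graphs without isolated nodes the best such bound is exact, by Kőnig's theorem. Gerards [4] showed that it remains exact under the weaker assumption that there is no subdivision of $K_4$ whose four triangles have all become odd cycles. In 1992 Sewell and Trotter [7] showed that it is enough to exclude *even* subdivisions of $K_4$, those in which each edge receives an even number of new nodes. For these graphs they obtained the min-max relation, a description of the rank facets of the stable set polytope, and a polynomial time algorithm [7, Theorems 9, 8 and 11].

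The difficult step is not proved in [7]. It is the theorem of the companion paper [8], which answered a question of Chvátal [2]: apart from $K_1$, $K_2$ and the odd cycles, every connected $\alpha$-critical graph contains an even subdivision of $K_4$. As described in [3], the original proof examines the ways in which three odd cycles can intersect, and Schrijver [6, pp. 1196–1199] gave a more compact proof of the same kind. The simplest proof we know of is that of Fiorini and Joret [3]. They strengthen the statement by a clause about triangles and reduce to cubic graphs with the help of a quoted contraction lemma. They then treat graphs with and without triangles by two different modifications, excluding the cube separately.

Section 2 proves the min-max relation directly, by induction on the statement itself. The argument passes only to subgraphs, quotes no theorem, and meets only one configuration of cycles. Section 3 deduces the description of the rank facets. It also gives a short proof of the result of [7] that associates a critical graph with each nontrivial rank facet. Section 4 deduces the integral dual solution and the algorithm. The only outside result used is a theorem on linear programming, which is needed for the running time alone.

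Several ingredients come from earlier work. Beineke, Harary and Plummer [1] proved that two adjacent critical edges lie on an odd cycle, and assembling the subdivision from odd cycles is the plan of [8] and [6]. We claim no novelty for this starting point. The fact that a critical edge stays critical when a neighboring node is deleted is Claim 3 of [3]. Our extremal choice was suggested by Case I of [3], where two neighbors of a node are joined and a critical subgraph is taken. The final exchange is the familiar Kempe chain argument. Our contribution is the observation that the extremal choice forces two odd cycles to meet in a single path, after which one exchange finishes the proof.

## 1 Definitions and Notation

All graphs $G=(V,E)$ are finite, simple and undirected, and subgraphs need not be induced. We write $G[W]$ for the subgraph induced by $W\subseteq V$, and $G-v$ and $G-e$ for the results of deleting a node $v$ and an edge $e$. A path or cycle is *odd* if it has an odd number of edges. An *even subdivision* of $K_4$ thus consists of four branch nodes joined in pairs by six internally disjoint odd paths. (In [3] it is called totally odd.)

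A set of pairwise nonadjacent nodes is *stable*. The largest size of a stable set is $\alpha(G)$, and a stable set of this size is an *MSS*. An MSS of a graph meets each component in an MSS of that component. In particular, it contains every isolated node. A graph is *$\alpha$-critical*, or just *critical*, if $\alpha(G-e)>\alpha(G)$ for every edge $e$. Deleting edges one at a time, as long as $\alpha$ is unchanged, turns any graph into a critical one. Put $\delta(G)=|V|-2\alpha(G)$.

A *skeleton* of $G$ is a spanning subgraph $F$ such that $\alpha(F)=\alpha(G)$ and every component of $F$ is a single node, a single edge or an odd cycle.

The *stable set polytope* $P(G)$ is the convex hull of the incidence vectors of the stable sets. It has dimension $|V|$. Write $x(W)=\sum_{v\in W}x_v$. A *rank facet* is a facet defined by an inequality $x(W)\le\alpha(G[W])$, and it is *nontrivial* if $|W|\ge2$. The *cost* of an edge is $1$, and the cost of a cycle of length $2k+1$ is $k$. The *inequality* of an edge or odd cycle $K$ says that $x(V(K))$ is at most the cost of $K$. For $G$ without isolated nodes, let $\bar\alpha(G)$ be the maximum of $x(V)$ subject to $x\geq0$ and the edge inequalities. Let $\alpha^1(G)$ be the maximum when the odd cycle inequalities are imposed as well.

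## 2 Skeletons and Even Subdivisions of $K_4$

In this section we prove the min-max relation in the following form.

**Theorem 1 (Sewell and Trotter)** *Every graph that contains no even subdivision of $K_4$ has a skeleton.*

**Proof.** We use induction on the number of nodes. Let $G$ be such a graph and put $\alpha=\alpha(G)$. After deleting edges, we may assume that $G$ is critical. If all degrees are at most two, we obtain a skeleton by keeping the odd cycles and a maximum matching of each other component. So suppose that a node $u$ has three distinct neighbors $v_1,v_2,v_3$. We shall find an even subdivision of $K_4$ in $G$.

Since $G$ is critical, for $j=1,2,3$ there is an MSS $A_j$ with $u\notin A_j$ such that $(u,v_j)$ is the only edge within $A_j\cup\{u\}$. Thus $v_j$ is the only neighbor of $u$ in $A_j$. The set $A_3$ shows that $\alpha(G-v_1)=\alpha(G-v_2)=\alpha$. By induction there are skeletons
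$$F_1\ \text{ of }\ G-v_2\qquad\text{and}\qquad F_2\ \text{ of }\ G-v_1 .$$
*Choose them so that $H=F_1\cup F_2$ has as few edges as possible.*

Let $i\in\{1,2\}$. Both $A_i$ and $A_3$ are MSSs of $F_i$. Since $u$ cannot be added to either, $F_i$ contains the edges $(u,v_i)$ and $(u,v_3)$. The component of $F_i$ containing $u$ is therefore an odd cycle $C_i$. Number its nodes $0,1,2,\ldots$ in the order $u,v_3,\ldots,v_i$, and let $T_i$ be the set of nodes with positive even numbers. An MSS of an odd cycle that misses two given consecutive nodes is uniquely determined. Hence $T_i\subseteq A_i$, because $A_i$ misses $u$ and $v_3$. For the same reason,
$$\text{an MSS of $F_i$ that misses $u$ and $v_i$ is disjoint from $T_i$.}\tag{1}$$
In particular, $A_3$ is disjoint from $T_1\cup T_2$, so no node of $T_1\cup T_2$ is isolated in $F_1$ or in $F_2$.

*Step 1. Every node of $T_1\cup T_2$ has degree two in $H$.*

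Suppose not. By symmetry, some $w\in T_1$ is incident to an edge $e$ of $H$ outside $C_1$. Then $e$ lies in $F_2$ and not in $F_1$, and $e\ne(u,v_2)$. If $\alpha(H-v_1-e)=\alpha$, then $H-v_1-e$ has a skeleton by induction, and using it in place of $F_2$ makes $H$ smaller. So $H-v_1-e$ has a stable set $S$ of size $\alpha+1$.

The set $S$ contains both endnodes of $e$, since otherwise it is stable in $F_2$. It contains $v_2$, since otherwise it is stable in $F_1$. Consequently $u\notin S$. Now $S\setminus\{v_2\}$ is an MSS of $F_1$ that misses $u$ and $v_1$ but contains $w$, contrary to (1).

*Step 2. The cycles $C_1$ and $C_2$ meet in a single odd path.*

Let $c_0=u,\ c_1=v_3,\ \ldots,\ c_{2k}=v_1$ be the nodes of $C_1$ in order. Follow both cycles from $u$ through $v_3$, and let $c_t$ be the node at which they first part. They do part, with $1\le t<2k$, because $v_1$ is not on $C_2$ and $v_2$ is not on $C_1$. Call the portion of $C_i$ after $c_t$, up to and including $v_i$, the *tail* of $C_i$. The node $c_t$ has degree three in $H$, so $t$ is odd by Step 1. Moreover, $(c_t,c_{t+1})$ is not in $F_2$.

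Suppose that $j$ is even, $t<j<2k$, and $(c_{j-1},c_j)$ is not in $F_2$. The node $c_j\in T_1$ is not isolated in $F_2$, so by Step 1 it has exactly one edge in $F_2$, namely $(c_j,c_{j+1})$. As $F_2$ is a skeleton, this edge is a whole component of $F_2$. Hence $(c_{j+1},c_{j+2})$ is not in $F_2$. Applying this for $j=t+1,t+3,\ldots$ shows that the nodes of the tail of $C_1$ other than $v_1$ are paired off by single-edge components of $F_2$. So the tail of $C_1$ avoids $C_2$, and the cycles meet exactly in the path $c_0,\ldots,c_t$. Symmetrically, the nodes of the tail of $C_2$ other than $v_2$ are paired off by single-edge components of $F_1$.

*Step 3. Some odd path joins $T_1\setminus T_2$ to $T_2\setminus T_1$ and has no interior node on $C_1\cup C_2$.*

Let $R$ be the set of nodes on neither cycle. By Step 2, the components of $F_1$ are the cycle $C_1$, the $|T_2\setminus T_1|-1$ single edges on the tail of $C_2$, and the components of $F_1[R]$. Therefore $A_1\cap R$ is an MSS of $F_1[R]$. Being stable in $G$, it is also an MSS of $G[R]$. By symmetry, so is $A_2\cap R$. Since $\alpha(C_1)=|T_1|$, summing over the components of $F_1$ gives
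$$|T_1\cup T_2|+\alpha(G[R])=\alpha+1.\tag{2}$$

The sets $B_i=T_i\cup(A_i\cap R)\subseteq A_i$ are stable. Let $K$ be the set of nodes reachable from $T_1\setminus T_2$ in $G[B_1\cup B_2]$. Exchanging $B_1$ and $B_2$ on $K$ gives two stable sets
$$B=(B_1\cap K)\cup(B_2\setminus K),\qquad B'=(B_2\cap K)\cup(B_1\setminus K).$$
We have $|B\cap R|+|B'\cap R|=2\alpha(G[R])$, so both terms equal $\alpha(G[R])$. If $K$ missed $T_2\setminus T_1$, then $B$ would contain $T_1\cup T_2$ and would have $\alpha+1$ nodes, by (2). Hence $G[B_1\cup B_2]$ contains a path from some $p\in T_1\setminus T_2$ to some $q\in T_2\setminus T_1$. Let $Q$ be a shortest such path. Its nodes alternate between $B_1\setminus B_2$ and $B_2\setminus B_1$, so it is odd and avoids $T_1\cap T_2$. By minimality its interior lies in $R$. This completes Step 3.

The node $p$ has an even number and lies on the tail of $C_1$, while $t$ is odd. So $u$, $c_t$ and $p$ divide $C_1$ into three odd paths. Likewise $u$, $c_t$ and $q$ divide $C_2$ into three odd paths. Thus $C_1\cup C_2\cup Q$ is an even subdivision of $K_4$ with branch nodes $u,c_t,p,q$, a contradiction. $\square$

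The theorem of [8], quoted as Theorem 5 in [7], follows at once.

**Corollary 2 (Sewell and Trotter)** *A connected critical graph that contains no even subdivision of $K_4$ is $K_1$, $K_2$ or an odd cycle. In particular, every connected critical graph with $\delta\ge2$ contains an even subdivision of $K_4$.*

**Proof.** A skeleton of a critical graph cannot omit any edge. $\square$

For the polyhedral statements we need the cycles to be chordless. We use the replacement from the proof of Theorem 9 in [7].

**Corollary 3** *If $G$ contains no even subdivision of $K_4$, then $G$ has a skeleton whose cycles are chordless in $G$.*

**Proof.** Take a skeleton with the fewest edges. If one of its cycles has a chord, the nodes of that cycle can be partitioned into a shorter odd cycle and some disjoint edges. This replacement preserves the stability number and lowers the number of edges. $\square$

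## 3 Rank Facets of the Stable Set Polytope

In this section we pass from spanning subgraphs to facets. The link is the following standard observation.

**Lemma 4** *If $x(W)\le\alpha(G[W])$ defines a facet of $P(G)$, then every spanning subgraph $F$ of $G[W]$ with $\alpha(F)=\alpha(G[W])$ is connected.*

**Proof.** The inequality is the sum of the valid inequalities $x(V(K))\le\alpha(K)$ over the components $K$ of $F$. Each of these therefore holds with equality on the facet. A facet of a full-dimensional polytope lies in only one hyperplane, so there is only one component. $\square$

**Theorem 5 (Sewell and Trotter)** *Let $G$ have no isolated nodes and contain no even subdivision of $K_4$. Then each rank facet of $P(G)$ is defined by the inequality of an edge or of a chordless odd cycle. Conversely, each chordless odd cycle, and each edge lying in no triangle, defines a facet.*

**Proof.** Let $x(W)\le\alpha(G[W])$ define a facet. By Corollary 3 and Lemma 4, $G[W]$ is a node, an edge or a chordless odd cycle. It is not a single node $v$, since $x_v\le1$ is the sum of $x_v+x_w\le 1$ and $-x_w\le0$ for any neighbor $w$ of $v$.

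Conversely, let $K$ be a chordless odd cycle or an edge in no triangle. We claim that each node $v$ outside $K$ can be added to some MSS of $K$ to give a stable set of $G$. For an edge this is clear. If it fails for a cycle of length $2k+1$, then $G[V(K)\cup\{v\}]$ has $2k+2$ nodes and stability number $k$, so it has a skeleton with $\delta=2$. Nodes, edges and odd cycles contribute $-1$, $0$ and $1$ to $\delta$, so this skeleton has two disjoint cycles. One of them avoids $v$ and must be all of $K$. This leaves only $v$ for the other, which is impossible.

The incidence vectors of the MSSs of $K$ span $\mathbb R^{V(K)}$. Indeed, their coordinate sum is nonzero, and for each edge of $K$ two of them differ only by exchanging its endnodes. Adding one stable set from the claim for each $v$ outside $K$, we obtain $|V|$ linearly independent vectors of $P(G)$ that satisfy the inequality of $K$ with equality. $\square$

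Lemma 4 also yields Theorem 4 of [7], which concerns arbitrary graphs. It is not needed elsewhere in this paper.

**Theorem 6 (Sewell and Trotter)** *If $x(W)\le\alpha(G[W])$ defines a nontrivial facet of $P(G)$, then $G[W]$ has a connected, critical, spanning subgraph $G'$ with*
$$\delta(G')=\delta(G[W])=2\bigl(\bar\alpha(G[W])-\alpha(G[W])\bigr).$$

**Proof.** Take a critical spanning subgraph $G'$ of $G[W]$ with the same stability number. It is connected by Lemma 4, so it remains to show that $\bar\alpha(G[W])=|W|/2$. The vector with all coordinates $1/2$ is feasible for this linear program. Choose an optimal $x$ with as many coordinates equal to $1/2$ as possible. Let $X$ and $Y$ be the sets of nodes with $x_v>1/2$ and $x_v<1/2$, respectively. It suffices to show that $X$ is empty.

Suppose $v\in X$. The facet does not lie in the hyperplane $x_v=1$, so some MSS $A$ of $G[W]$ misses $v$. All neighbors of $X$ in $G[W]$ lie in $Y$, so $(A\setminus Y)\cup X$ is stable. Hence $|X\setminus A|\le|A\cap Y|$. Lower the coordinates in $X\setminus A$ and raise those in $A\cap Y$ at the same rate, until one reaches $1/2$. Each neighbor of a raised node is either lowered or has value at most $1/2$, so feasibility is preserved. The objective value does not fall, contradicting the choice of $x$. $\square$

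## 4 Odd Cycle Covers and Maximum Stable Sets

In this section we recover the dual solution and the algorithm. The deductions are essentially those of [7]. An *odd cycle cover* is a family of edges and odd cycles of $G$ that together contain every node. Its cost is the sum of the costs of its members.

**Theorem 7 (Sewell and Trotter)** *Let $G$ have no isolated nodes and contain no even subdivision of $K_4$. Then both $\alpha^1(G)$ and the minimum cost of an odd cycle cover equal $\alpha(G)$. Moreover, the dual of the linear program defining $\alpha^1(G)$ has an integral optimal solution supported on inequalities that define facets of $P(G)$.*

**Proof.** Take the components of a skeleton given by Corollary 3. Replace each single node by an edge of $G$ containing it. Then replace each edge of the family that lies in a triangle of $G$ by such a triangle. The result is an odd cycle cover of cost $\alpha(G)$, and all its members define facets by Theorem 5. The multiplicities in any odd cycle cover form an integral feasible dual solution whose value is the cost of the cover. Since $\alpha(G)\le\alpha^1(G)$, weak duality gives all the assertions. $\square$

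For the algorithm we quote the following result [5, Section 9.1].

**Lemma 8 (Grötschel, Lovász and Schrijver)** *For graphs $G$ without isolated nodes, $\alpha^1(G)$ can be computed in polynomial time.*

**Theorem 9 (Sewell and Trotter)** *Given a graph $G$ that contains no even subdivision of $K_4$, one can find an MSS in polynomial time. If $G$ also has no isolated nodes, one can find an odd cycle cover of cost $\alpha(G)$ in polynomial time.*

**Proof.** Theorem 7 and Lemma 8 allow us to compute the stability number of any subgraph of $G$, counting its isolated nodes separately.

Examine the nodes in turn, and delete each one whose removal preserves $\alpha$. Each surviving node belongs to every MSS of the final graph, so the survivors form an MSS of $G$.

For the cover, start again from $G$ and treat the edges in the same way. The final graph is critical, so it is a skeleton by Corollary 2. The replacements in the proofs of Corollary 3 and Theorem 7 turn it into a cover of cost $\alpha(G)$ whose members define facets. $\square$

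## 5 Final Remarks

The construction in Section 2 uses skeletons only for subgraphs of $G-v_1$ and $G-v_2$, so it also locates the subdivision. Let $u$ be a node of a critical graph $G$ with distinct neighbors $v_1,v_2,v_3$, and suppose that neither $G-v_1$ nor $G-v_2$ contains an even subdivision of $K_4$. Then $G$ has an even subdivision of $K_4$ that contains all three edges $(u,v_j)$.

All the results above concern the unweighted problem. An example in [7] shows that the weighted min-max relation can fail for graphs without even subdivisions of $K_4$. Sewell and Trotter also asked for a combinatorial algorithm that finds an MSS in these graphs. Our proof does not provide one, since it takes the sets $A_1,A_2,A_3$ as given, and Theorem 9 still relies on linear programming.
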